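\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}
\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{On martingale type and the Bai-Yin Theorem for arbitrary classes of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for $\sup_{h \in H}|N^{-1}\sum_{i=1}^N h^2(X_i)-\E h^2|$ to be small, when $H$ is any convex, symmetric class that is bounded in $L_q$ for some $q>2$. Although the sample is independent, the condition involves martingales: the martingale type $2$ constant of $H$ on the sample has to be $o(\sqrt N)$. We also show that a Banach space $E$ has an equivalent $2$-smooth norm if and only if the Bai-Yin estimate holds in $\ell_2(E)$. Finally, we construct a space of type $2$ in which the estimate fails even under a moment assumption on all linear functionals.
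\end{abstract}

\section{Introduction} \label{sec:intro}
Our purpose is to find out exactly when an estimate of Bai-Yin type holds outside the Euclidean setting. Bai and Yin \cite{BY} considered a vector $X \in \R^n$ with i.i.d. coordinates that have mean zero, variance one and a finite fourth moment. They showed that if $n/N \to \beta \in (0,1)$, the extreme singular values of the matrix with rows $X_1/\sqrt N,...,X_N/\sqrt N$ converge to $1 \pm \sqrt\beta$. Thus, the empirical second moments of the functionals $\inr{t,\cdot}$, $t \in B_2^n$, are uniformly within $c\sqrt{n/N}$ of the true ones.

Now let $H$ be any class of functions on a probability space $(\Omega,\mu)$, let $X_1,...,X_N$ be independent and distributed according to $\mu$, and put
$$
Z_N(H)=\sup_{h \in H}\Big|\sum_{i=1}^N \big(h^2(X_i)-\E h^2\big)\Big|, \qquad d_q(H)=\sup_{h \in H}\|h\|_{L_q}.
$$
Mendelson and Paouris \cite{MP} emphasized the problem of understanding what governs $Z_N(H)$ when no Euclidean structure is available. We will study two forms of it.

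\begin{Question} \label{qu:main}
Fix $q>2$.
\begin{description}
\item{1.} If all that is known is that $d_q(H) \leq 1$, which parameter decides whether $Z_N(H)/N$ is small? Which parameter determines the ``largest singular value" $\sup_{h \in H}(\sum_i h^2(X_i))^{1/2}$?
\item{2.} In which Banach spaces does a bound on $\|X\|$, together with a bound on the $L_q$ norms of linear functionals, imply an estimate of Bai-Yin type?
\end{description}
\end{Question}

Earlier work gives sufficient conditions of three kinds. The first concerns the Euclidean ball. After the log-concave case \cite{ALPT} and the unconditional, heavy-tailed case \cite{MP}, Tikhomirov \cite{Tik} proved the following.
\begin{Theorem} \label{thm:Tik}
Let $X \in \R^n$ be centered and isotropic, with $\sup_{t \in B_2^n}\E|\inr{X,t}|^q \leq B$ for some $q>2$. If $N \geq 2n$, then with probability at least $1-1/n$,
$$
\frac{Z_N(B_2^n)}{N} \lesssim_{q,B} \frac{\max_i \|X_i\|_2^2}{N}+\Big(\frac nN\Big)^{1-2/q}\log^4\frac Nn+\Big(\frac nN\Big)^{1-2/\min\{q,4\}}.
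$$
\end{Theorem}
Dimension-free versions for $q>4$ may be found in \cite{AZ,JMSW}. The proofs rest on the inner products $\inr{X_i,X_j}$.

Conditions of the second kind come from chaining \cite{MP,Men}. For $q>4$ they yield $Z_N(H) \lesssim \sqrt N d_q(H)\Lambda+\Lambda^2$, where $\Lambda$ is a variant of Talagrand's $\gamma_2$ functional. This applies to every class, but $\Lambda$ involves moments of order $2^s$ of the links at the $s$-th stage of the chain, and a rich heavy-tailed class need not have those moments.

The third approach, which started with Rudelson \cite{Rud} (see also \cite{GR}), uses smoothness. It requires no moments beyond the second, at the price of a logarithm. The next result is due to Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}.
\begin{Theorem} \label{thm:GMPT}
If $E^*$ has a modulus of convexity of power type $2$, $X$ takes values in $E$ and $R^2=\E\max_{i \leq N}\|X_i\|^2$, then for $N \geq 2$,
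$$
\E Z_N(B_{E^*}) \lesssim_E R\, d_2(B_{E^*})\sqrt{N\log N}+R^2\log N.
$$
\end{Theorem}

None of these results provides a necessary condition. The following parameter does.

\begin{Definition} \label{def:m}
For $\sigma=(x_1,...,x_N) \in \Omega^N$ let
$$
\m(H,\sigma)=\sup\ \E\sup_{h \in H}\Big|\sum_t \xi_t h(x_{i_t})\Big|.
$$
The outer supremum runs over all finite, real martingale difference sequences $(\xi_t)$ on finite probability spaces with $\sum_t\E\xi_t^2 \leq 1$, and over all predictable indices $i_t \in \{1,...,N\}$. For $\sigma=(X_1,...,X_N)$, set $\m_N(H)=(\E\,\m^2(H,\sigma))^{1/2}$.
\end{Definition}
This is a martingale type $2$ constant in the sense of Pisier \cite{Pis}, computed only on the sample. It may also be viewed as a weighted form of the sequential complexity of \cite{RST}. Our first result answers the first part of Question \ref{qu:main}.

\vskip0.3cm
\noindent{\bf Theorem A.} For every $q>2$ there is a constant $c=c(q)$ with the following property. Let $H$ be a class with $d_q(H) \leq 1$, let $N \geq 1$ and put $m=\m_N(H)/\sqrt N$.
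\begin{description}
\item{1.} One has
$$
\max\{m^2,d_2^2(H)\} \leq \E\sup_{h \in H}\frac1N\sum_{i=1}^N h^2(X_i) \leq c\big(m^2+d_q^2(H)\big).
$$
\item{2.} If $H$ is convex and centrally symmetric, then
$$
c^{-1}\min\big\{m^2,m^{12q/(q-2)}\big\}-\frac1N \leq \frac{\E Z_N(H)}{N} \leq c(m+m^2).
$$
The upper estimate holds for every class.
\end{description}
In particular, if $H_N$ are convex, centrally symmetric classes on arbitrary probability spaces and $\sup_N d_q(H_N)<\infty$, then
\begin{equation} \label{eq:criterion}
\E Z_N(H_N)=o(N) \quad \hbox{if and only if} \quad \m_N(H_N)=o(\sqrt N).
\end{equation}

Part 1 determines the largest singular value up to constants whenever $d_q(H) \lesssim d_2(H)$. The class of all $\{-1,1\}$-valued functions on a large finite set shows that convexity cannot simply be dropped from \eqref{eq:criterion}. We do not claim that the exponent $12q/(q-2)$ is optimal.

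Turning to the second part of the question, say that a Banach space $E$ has {\it property $BY_q$} if there is a constant $C$ such that
\begin{equation} \label{eq:BY}
\E Z_N(H) \leq C\big(\sqrt N d_q(H)+1\big)
\end{equation}
for every $N$, every finitely valued random vector with $\|X\| \leq 1$ and every finite $H \subset B_{E^*}$. For an isotropic vector in $\sqrt n B_2^n$ with bounded $L_q$ marginals, \eqref{eq:BY} rescales to the Bai-Yin rate $\sqrt{n/N}+n/N$.

\vskip0.3cm
\noindent{\bf Theorem B.} For a Banach space $E$, the following are equivalent.
\begin{description}
\item{1.} $E$ has an equivalent $2$-smooth norm.
\item{2.} $\ell_2(E)$ has property $BY_q$ for every $2<q<\infty$.
\item{3.} $\ell_2(E)$ has property $BY_q$ for some $2<q<\infty$.
\end{description}

This is not what the classical theory of independent sums suggests. The central limit theorem for square integrable vectors characterizes type $2$ \cite{HJP}, and there are spaces of type $2$ that are not even reflexive \cite{James}. By Theorem B, the $\ell_2$-sum of such a space has type $2$ and fails $BY_q$. The classes witnessing this failure are proper subsets of the dual ball. A different construction shows that type $2$ is insufficient even when the moments of {\it all} functionals are controlled.

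\vskip0.3cm
\noindent{\bf Theorem C.} There is a Banach space $E$ of type $2$ with the following property. For every $2<q<\infty$ and $A \geq 1$ there are an integer $N$ and a finitely valued random vector $X$ in $E$ for which
$$
\|X\| \leq 1, \qquad \sqrt N d_q(B_{E^*}) \leq 1, \qquad \E\sup_{f \in B_{E^*}}\sum_{i=1}^N f^2(X_i) \geq A.
$$

To see what this means for Theorem A, let
$$
\tau(H,\sigma)=\sup_{a \in B_2^N}\E\sup_{h \in H}\Big|\sum_{i=1}^N\eps_ia_ih(x_i)\Big|, \qquad \tau_N(H)=(\E\tau^2(H,\sigma))^{1/2},
$$
where $(\eps_i)$ are independent random signs. This is the non-adaptive analog of $\m$, and is close to the parameter used by Gin\'e and Zinn \cite{GZ} for uniform Donsker classes. In the setting of Theorem C, the class $H=\sqrt{N/A}\,B_{E^*}$ satisfies $d_q(H) \leq 1$ and $\tau_N^2(H) \lesssim N/A$, while $\E Z_N(H) \geq (1-1/A)N$. Hence $\m_N$ cannot be replaced by $\tau_N$ in \eqref{eq:criterion}, although the weights $a$ are allowed to depend on the entire sample.

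The positive direction extends to unbounded vectors.
\begin{Corollary} \label{cor:smooth}
Let $E$ be a separable space of martingale type $2$ with constant $S$. Let $2<q<\infty$ and $2<p \leq \infty$ satisfy $1/p+1/q<1/2$. Then for every random vector $X$ in $E$ and every $H \subset B_{E^*}$,
$$
\E Z_N(H) \lesssim_{p,q} S\sqrt N\, d_q(H)\,\big\|\,\|X\|\,\big\|_{L_p}+S^2\,\E\max_{i \leq N}\|X_i\|^2.
$$
\end{Corollary}
Thus, for bounded vectors, any moment above the second removes both logarithms from Theorem \ref{thm:GMPT}. For $E=\ell_2^n$ and $p=q>4$ one recovers the bound of Theorem \ref{thm:Tik} in expectation. In $L_s$ and in the Schatten class of order $s \geq 2$ one has $S \lesssim \sqrt s$ \cite{BCL}.

As in \cite{MP}, the upper estimates are obtained by describing a typical coordinate projection $P_\sigma H=\{(h(X_i))_{i=1}^N : h \in H\}$ and then bounding a Bernoulli process. Our description is based on sample compression, an idea of Littlestone and Warmuth \cite{LW}, and on a potential modeled on Pisier's renorming \cite{Pis}. Using one convex potential to pay for all scales goes back to Talagrand's extension \cite{Tal} of Bourgain's $\Lambda(p)$ theorem \cite{Bou}. It is also central to the recent greedy arguments of Burstein, Iosevich and Krause \cite{BIK1,BIK2}. In those works the potential is supplied by the geometry of a given space. A general class has no such geometry, so the potential has to be built from the sample, and in a way that leaves enough independence to work with.

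Section \ref{sec:pre} contains notation and a sampling lemma. In Section \ref{sec:decomp} we bound the Bernoulli process indexed by the squares of a set that admits a certain decomposition, and in Section \ref{sec:proj} we show that coordinate projections admit it. Section \ref{sec:lower} contains the three lower bounds and the proofs of the main results.

\section{Preliminaries} \label{sec:pre}
We write $A \lesssim B$ if $A \leq cB$ for an absolute constant $c$, and $A \lesssim_q B$ if $c$ depends only on $q$. Let $[N]=\{1,...,N\}$, and let $(v_i^*)$ be the non-increasing rearrangement of $(|v_i|)$. Each class is assumed to have a countable subclass of which all its members are pointwise limits. It therefore suffices to prove upper bounds for finite classes.

Martingale differences are orthogonal, so $\E\|\sum_t\xi_te_{i_t}\|_2^2=\sum_t\E\xi_t^2$ in Definition \ref{def:m}. Consequently,
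\begin{equation} \label{eq:order}
\sup_{h \in H}\max_{i}|h(x_i)| \leq \tau(H,\sigma) \leq \m(H,\sigma) \leq \sup_{h \in H}\Big(\sum_{i=1}^N h^2(x_i)\Big)^{1/2}.
\end{equation}
Also, $\m$ is monotone in $H$ and subadditive with respect to sums of classes.

A space $E$ has martingale type $2$ with constant $S$ if $\E\|\sum_t D_t\|^2 \leq S^2\sum_t\E\|D_t\|^2$ for all $E$-valued martingale difference sequences. In that case
\begin{equation} \label{eq:smooth}
\m(B_{E^*},\sigma) \leq S\max_i\|x_i\|.
\end{equation}
By Pisier's theorem \cite{Pis}, $E$ has martingale type $2$ if and only if it has an equivalent $2$-smooth norm, and it suffices to test dyadic differences $D_j=\eps_ju_j(\eps_1,...,\eps_{j-1})$. Comparing $\ell_\infty^P$ with $\ell_s^P$ for $s=2+\log P$ shows that $S \lesssim \sqrt{\log(2P)}$ in $\ell_\infty^P$.

For a bounded, nonempty $V \subset \R^I$ set
$$
\tau(V)=\sup_{\|a\|_2 \leq 1}\E\sup_{v \in V}\sum_{i \in I}\eps_ia_iv_i.
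$$
We will use the contraction principle \cite[Section 4.2]{LT} in two forms. If $\phi_i$ are $1$-Lipschitz, then $\E\sup_v\sum\eps_i\phi_i(v_i) \leq \E\sup_v\sum\eps_iv_i$. If in addition $\phi_i(0)=0$, then $\E\sup_v|\sum\eps_i\phi_i(v_i)| \leq 2\E\sup_v|\sum\eps_iv_i|$.

\begin{Lemma} \label{lem:sample}
Let $\nu$ be a probability measure on a finite set $I$, let $V \subset \R^I$ be bounded and nonempty, and let $(Q_i)_{i \in I}$ be intervals. For every integer $m \geq 1$ there is $S \subset I$ with $|S| \leq m$, such that every $v \in V$ with $v_i \in Q_i$ for all $i \in S$ satisfies
$$
\sum_{i \in I}\nu(i)\,{\rm dist}(v_i,Q_i) \leq 2\tau(V)/\sqrt m.
$$
\end{Lemma}
\proof
Let $i_1,...,i_m$ be independent and distributed according to $\nu$. By symmetrization and contraction,
$$
\E\sup_{v \in V}\Big(\sum_i\nu(i)\,{\rm dist}(v_i,Q_i)-\frac1m\sum_{t=1}^m{\rm dist}(v_{i_t},Q_{i_t})\Big) \leq \frac2m\E\sup_{v \in V}\inr{v,\zeta},
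$$
where $\zeta=\sum_t\eps_te_{i_t}$. Given the indices, the coordinates of $\zeta$ are independent and symmetric. Hence $\E\sup_v\inr{v,\zeta} \leq \tau(V)\E\|\zeta\|_2 \leq \tau(V)\sqrt m$. Take $S=\{i_1,...,i_m\}$ for a realization in which the supremum on the left does not exceed its mean.
\endproof

\section{Decomposable sets and Bernoulli processes} \label{sec:decomp}
\begin{Definition} \label{def:decomp}
Let $r>2$ and $b>0$. A set $V \subset \R^N$ is $(r,b,\gamma)$-decomposable if for every $v \in V$,
$$
\sum_{\{i\,:\,v_i^*>b(N/i)^{1/r}\}}(v_i^*)^2 \leq \gamma^2.
$$
\end{Definition}
Unlike the decomposition in \cite{MP}, this one imposes no condition on increments.

\begin{Theorem} \label{thm:bernoulli}
If $V \subset \R^N$ is centrally symmetric and $(r,b,\gamma)$-decomposable, then
$$
\E\sup_{v \in V}\Big|\sum_{i=1}^N\eps_iv_i^2\Big| \lesssim_r b\sqrt N\,\tau(V)+\gamma^2.
$$
\end{Theorem}

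The first ingredient is an entropy estimate that does not depend on $N$. Its proof combines Dudley's random extraction \cite{Dud} with a minimax and majority argument like the one in \cite{MY}.

\begin{Lemma} \label{lem:entropy}
Let $V \subset [-2,2]^N$, $\tau \geq \max\{\tau(V),1\}$ and $0<\eta,\delta \leq 1$. There is $V' \subset V$ with
$$
\log|V'| \lesssim (\tau/\eta)^2\log^2(2/\eta\delta),
$$
such that every $v \in V$ has some $v' \in V'$ with $|\{i:|v_i-v_i'|>\eta\}| \leq \delta N$.
\end{Lemma}
\proof
Consider $P \geq 2$ points of $V$, any two of which differ by more than $\eta$ on more than $\delta N$ coordinates. It suffices to bound $P$, since a maximal such family can serve as $V'$.

Select $n=\lceil16\delta^{-1}\log P\rceil$ independent uniform coordinates. Let $\lambda$ be their empirical measure and $I$ its support. By Chernoff's bound, a given pair satisfies $\lambda\{i:|v_i-v_i'|>\eta\} \leq \delta/2$ with probability at most $e^{-\delta n/8} \leq P^{-2}$. Fix a selection for which this happens for no pair.

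Let $m=\lceil(32\tau/\eta)^2\rceil$, and split $[-2,2]$ into at most $17/\eta$ intervals of length at most $\eta/4$. For each $S \subset I$ with $|S| \leq m$, and each assignment of intervals to the coordinates in $S$ that is realized by a point of $V$, choose one such point. The resulting set $U$ satisfies $|U| \leq (17e(1+n/m)/\eta)^m$.

Fix $v \in V$ and let $Q_i$ be the interval containing $v_i$. By Lemma \ref{lem:sample}, for every probability measure $\nu$ on $I$ there is $u \in U$ with
$$
\nu\{i:|u_i-v_i|>\eta/2\} \leq \nu\{i:{\rm dist}(u_i,Q_i)>\eta/4\} \leq \frac{8\tau}{\eta\sqrt m} \leq \frac14.
$$
By the minimax theorem, there is a random $u \in U$ with $Pr(|u_i-v_i|>\eta/2) \leq 1/4$ for every $i \in I$. Take the coordinatewise median of $T$ independent copies of $u$, where $T \lesssim \log(2/\delta)$ is odd and $e^{-T/8} \leq \delta/4$. By Hoeffding's inequality, some realization of this median is within $\eta/2$ of $v$ outside a set of $\lambda$-measure at most $\delta/4$.

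Two of the $P$ points cannot share such a median, so $P \leq |U|^T$. For $y=m^{-1}\log P$ and $\Lambda=\log(2/\eta\delta)$ this gives $y \lesssim \Lambda(\Lambda+\log(1+y))$, and therefore $y \lesssim \Lambda^2$.
\endproof

Let $\phi(x)=\min\{x^2,4\}-\min\{x^2,1\}$. This function is $4$-Lipschitz, takes values in $[0,3]$ and vanishes on $[-1,1]$. The next lemma is a contraction principle that takes sparsity into account.

\begin{Lemma} \label{lem:local}
Let $1 \leq k \leq N$ and let $V \subset \R^N$ be bounded and centrally symmetric. If $|\{i:|v_i|>1/2\}| \leq k$ for every $v \in V$, then
$$
\E\sup_{v \in V}\Big|\sum_{i=1}^N\eps_i\phi(v_i)\Big| \lesssim \tau(V)\sqrt k\log(eN/k).
$$
\end{Lemma}
\proof
Put $\tau=\tau(V)$. If $\tau \leq 1$ then $V \subset [-1,1]^N$ and the process vanishes, so assume that $\tau>1$. Truncating the coordinates at $\pm2$ does not change the process and does not increase $\tau(V)$. Hence we may assume that $V \subset [-2,2]^N$.

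For $s \geq 0$ apply Lemma \ref{lem:entropy} with $\eta_s=2^{-s-4}$ and $\delta_s=8^{-s}k/N$. Let $\pi_sv$ be the approximation of $v$, and let $R_s(v)=\{i:|v_i-(\pi_sv)_i|>\eta_s\}$, so that $|R_s(v)| \leq 8^{-s}k$. Set
$$
S_s(v)=\{i:|(\pi_sv)_i|>1-2^{-s-2}\}, \qquad B_s(v)=S_s(v)\setminus\bigcup_{t<s}S_t(v).
$$
Then $S_0(v) \subset \{i:|v_i|>1/2\} \cup R_0(v)$. For $s \geq 1$ we have $\eta_s+\eta_{s-1} \leq 2^{-s-2}$, and thus $S_s(v)\setminus S_{s-1}(v) \subset R_s(v) \cup R_{s-1}(v)$. It follows that $|B_s(v)| \leq 9 \cdot 8^{-s}k$. Once $8^{-s}k<1$, the set $S_s(v)$ contains every $i$ with $|v_i|>1$. Hence the disjoint sets $B_s(v)$ cover the support of $(\phi(v_i))_{i=1}^N$.

The set $B_s(v)$ is determined by $\pi_0v,...,\pi_sv$. It therefore belongs to a family ${\cal B}_s$ of sets of cardinality at most $9 \cdot 8^{-s}k$, with
$$
\sqrt{\log|{\cal B}_s|} \lesssim 2^s(s+1)\tau\log(eN/k).
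$$
For a fixed $B$, let $Y_B=\sup_{v \in V}|\sum_{i \in B}\eps_i\phi(v_i)|$. By contraction $\E Y_B \leq 8\tau\sqrt{|B|}$. By the bounded differences inequality, $Y_B-\E Y_B$ is subgaussian with parameter $3\sqrt{|B|}$. Thus the expectation in question is at most
$$
\sum_{s \geq 0}\E\max_{B \in {\cal B}_s}Y_B \lesssim \sum_{s \geq 0}8^{-s/2}\sqrt k \cdot 2^s(s+1)\tau\log(eN/k) \lesssim \tau\sqrt k\log(eN/k).
$$
\endproof

\noindent{\bf Proof of Theorem \ref{thm:bernoulli}.}
With $b_j=2^jb$,
$$
x^2=\min\{x^2,b^2\}+\sum_{j \geq 0}b_j^2\phi(x/b_j).
$$
By contraction, the first term contributes at most $4b\sqrt N\tau(V)$. Let $n_j(v)=|\{i:|v_i|>b_j/2\}|$ and $k_j=\min\{N,2N(2b/b_j)^r\}$.

First consider the pairs $(v,j)$ with $n_j(v) \leq k_j$. If $k_j<1$ they contribute nothing. Otherwise, apply Lemma \ref{lem:local} to $\{v/b_j:v \in V,\ n_j(v) \leq k_j\}$. Since $r>2$, the total contribution is at most a constant multiple of
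$$
\sum_{j \geq 0}b_j\tau(V)\sqrt{k_j}\log(eN/k_j) \lesssim_r b\sqrt N\tau(V)\sum_{j \geq 0}(j+1)2^{j(1-r/2)} \lesssim_r b\sqrt N\tau(V).
$$

Next, fix $v$ and let $J=\{i:v_i^*>b(N/i)^{1/r}\}$. If $n_j(v)>k_j$, then every $i$ with $n_j(v)/2 \leq i \leq n_j(v)$ satisfies $v_i^*>b_j/2>b(N/i)^{1/r}$. Hence $n_j(v) \leq 2|\{i \in J:v_i^*>b_j/2\}|$, and
$$
\sum_{\{j:\,n_j(v)>k_j\}}\sum_{i=1}^Nb_j^2\phi(v_i/b_j) \leq 6\sum_{i \in J}\ \sum_{\{j:\,b_j<2v_i^*\}}b_j^2 \leq 32\gamma^2.
$$
\endproof

\section{Coordinate projections of $L_q$-bounded classes} \label{sec:proj}
In this section $H$ is finite, $d=d_q(H)>0$ and $\sigma=(X_1,...,X_N)$. We abbreviate $\tau=\tau(H,\sigma)$ and $\m=\m(H,\sigma)$.

\begin{Theorem} \label{thm:structure}
For every $2<r<q$ there is a constant $c=c(q,r)$ such that for every $t \geq 1$, with probability at least $1-t^{-8}$, the set $P_\sigma H$ is $(r,ctd,c\gamma)$-decomposable, where
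$$
\gamma=\min\{\m,\ \tau\sqrt{\log(eN)}\}.
$$
\end{Theorem}

Identify $x \in \Omega$ with the vector $(h(x))_{h \in H} \in \ell_\infty^H$, and let $K$ be the unit ball of the dual space. Then $H \subset K$, every $g \in K$ satisfies $\|g(X)\|_{L_q} \leq d$, and $K$ has the same parameters $\tau$ and $\m$ as $H$.

For $A \subset [N]$, $w \in \ell_\infty^H$ and $g \in K$, define
\begin{align*}
\Phi_A(w)&=\sup\Big\{\E\Big\|w+\sum_t\xi_tX_{i_t}\Big\|-\frac14\sum_t\E\xi_t^2\Big\},\\
\Theta_A(g)&=\inf_w\big(\Phi_A(w)-g(w)\big).
\end{align*}
Here the sample is fixed. The supremum runs over martingale differences as in Definition \ref{def:m}, with no restriction on their variance, and over predictable indices $i_t \in A$. The empty sum is allowed.

Since $\Phi_A(w) \geq \|w\|$ and $\Phi_A(0) \leq \sup_{u \geq 0}(\m u-u^2/4)$,
\begin{equation} \label{eq:range}
0 \leq \Theta_A \leq \m^2 \quad \hbox{on } K.
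\end{equation}
As an infimum of affine functions, $\Theta_A$ is concave and upper semicontinuous. It depends only on $(X_i)_{i \in A}$. The next lemma measures the effect of making more sample points available.

\begin{Lemma} \label{lem:growth}
Let $F \subset K$ be convex, compact and nonempty. For $A,I \subset [N]$ put $P_IF=\{(g(X_i))_{i \in I}:g \in F\}$. Then
$$
\max_F\Theta_{A \cup I} \geq \inf_F\Theta_A+\tau^2(P_IF).
$$
\end{Lemma}
\proof
Fix $a \in \R^I$ and let $y_\eps=\sum_{i \in I}\eps_ia_iX_i$. Let $g_\eps \in F$ maximize $g(y_\eps)$, and note that $\bar g=\E_\eps g_\eps \in F$. Consider the martingale that first takes the steps $\eps_ia_iX_i$ and then continues almost optimally for $\Phi_A(w+y_\eps)$. It shows that for every $w$,
\begin{align*}
\Phi_{A \cup I}(w) &\geq \E_\eps\Phi_A(w+y_\eps)-\|a\|_2^2/4\\
&\geq \E_\eps\big(\Theta_A(g_\eps)+g_\eps(w+y_\eps)\big)-\|a\|_2^2/4.
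\end{align*}
Hence $\Theta_{A \cup I}(\bar g) \geq \inf_F\Theta_A+\E_\eps\max_{g \in F}g(y_\eps)-\|a\|_2^2/4$. Now optimize over $a$ with $\|a\|_2=2\tau(P_IF)$.
\endproof

We next define the good event. Fix an integer $\ell \geq 4$ with $q(1-3/\ell) \geq r$.

\begin{Definition} \label{def:pattern}
Let $j \geq 1$ and $k=\ell^j \leq N$. A pattern of order $j$ consists of:
\begin{description}
\item{1.} sets $T_0 \subset ... \subset T_j \subset [N]$ with $|T_l|=\ell^l$, and signs $(s_i)_{i \in T_j}$;
\item{2.} integer powers of two, $a_0 \geq ... \geq a_j$, with $a_0 \leq 2^ka_j$;
\item{3.} a set $S \subset T_j\setminus T_{j-1}$ with $|S| \leq k/\ell$.
\end{description}
\end{Definition}
Write $I_0=T_0$ and $I_l=T_l\setminus T_{l-1}$. For $U \subset T_j$ let
$$
K(U)=\{g \in K:\ s_ig(X_i) \geq a_l \ \hbox{ for all } l \leq j \hbox{ and } i \in U \cap I_l\}.
$$
The {\it predictor} of the pattern is a maximizer $g$ of $\Theta_{T_j^c}$ on $K(T_{j-1} \cup S)$, or $g=0$ if that set is empty. Neither the function nor the constraints involve $(X_i)_{i \in I_j\setminus S}$, and we choose $g$ as a measurable function of the other sample points. This is possible because $\Theta_A$ is jointly Borel and the sets of maximizers are compact.

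Call the pattern {\it bad} if $|g(X_i)| \geq a_j/2$ for at least $(1-3/\ell)k$ indices $i \in I_j\setminus S$. Let $\Omega_t$ be the event that, for every $j$, no pattern of order $j$ with
\begin{equation} \label{eq:large}
a_j \geq 100\,td\,(N/\ell^j)^{1/r}
\end{equation}
is bad.

\begin{Lemma} \label{lem:event}
For every $t \geq 1$, $Pr(\Omega_t) \geq 1-t^{-8}$.
\end{Lemma}
\proof
Fix a pattern satisfying \eqref{eq:large}, and condition on the points outside $I_j\setminus S$. By independence and Chebyshev's inequality, the pattern is bad with probability at most
$$
2^k(2d/a_j)^{q(1-3/\ell)k} \leq 2^k(2d/a_j)^{rk}.
$$
Given $j$ and $a_j$, there are at most $(eN/k)^k$ choices for $T_j$ and $4^k$ for the smaller sets $T_l$. There are at most $2^k$ choices for the signs, $2^k$ for $S$, and $\binom{k+j}{j} \leq 4^k$ for $a_0,...,a_{j-1}$. So one of these patterns is bad with probability at most
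$$
\big(128e\,(N/k)(2d/a_j)^r\big)^k.
$$
The sum over the powers of two satisfying \eqref{eq:large} is at most $2(t^{-r}/4)^k$. It remains to sum over $k=\ell^j \geq 4$.
\endproof

\noindent{\bf Proof of Theorem \ref{thm:structure}.}
Assume that $\Omega_t$ occurs. Fix $h \in H$, let $v=(h(X_i))_{i=1}^N$, and order the indices by decreasing $|v_i|$. Consider those $j \geq 0$ for which $\ell^j \leq N$ and $v^*_{\ell^j}>0$. Let $T_j$ consist of the first $\ell^j$ indices, let $s_i={\rm sign}(v_i)$, and let $a_j$ be the power of two with $a_j \leq v^*_{\ell^j}<2a_j$. Then $h \in K(T_j)$, and $a_0 \leq \tau$ by \eqref{eq:order}. Put
$$
D_j=\max_{K(T_j)}\Theta_{T_j^c},
$$
and for $j \geq 1$ let
$$
F_j=\{g \in K(T_{j-1}):\Theta_{T_j^c}(g) \geq D_j\}, \qquad \tau_j=\tau(P_{I_j}F_j).
$$
The set $F_j$ is convex, compact and nonempty, and $T_{j-1}^c=T_j^c \cup I_j$. Lemma \ref{lem:growth} gives $D_{j-1} \geq D_j+\tau_j^2$, so $\sum_j\tau_j^2 \leq \m^2$ by \eqref{eq:range}. Moreover, $\tau_j \leq \tau$ and there are at most $\log N$ values of $j \geq 1$. Therefore,
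\begin{equation} \label{eq:telescope}
\sum_{j \geq 1}\tau_j^2 \leq \gamma^2.
\end{equation}

We claim that if $j \geq 1$ satisfies \eqref{eq:large} and $k=\ell^j$, then
\begin{equation} \label{eq:level}
ka_j^2 \leq 16\ell^3\tau_j^2+k4^{-k}\tau^2.
\end{equation}
This is clear if $a_0>2^ka_j$. Otherwise, apply Lemma \ref{lem:sample} to $P_{I_j}F_j$, with the uniform measure on $I_j$, the intervals $Q_i=\{y:s_iy \geq a_j\}$ and $m=k/\ell$. The resulting set $S$ completes a pattern; let $g$ be its predictor.

Since $K(T_j) \subset K(T_{j-1} \cup S)$, we have $\Theta_{T_j^c}(g) \geq D_j$. Thus $g \in F_j$, and $g(X_i) \in Q_i$ for every $i \in S$. On the other hand, the pattern is not bad and $|I_j\setminus S| \geq (1-2/\ell)k$. Hence at least $k/\ell$ indices in $I_j$ satisfy ${\rm dist}(g(X_i),Q_i)>a_j/2$. By the choice of $S$,
$$
\frac{a_j}{2\ell} \leq 2\tau_j\sqrt{\ell/k},
$$
which proves \eqref{eq:level}.

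Finally, if $\ell^j \leq i<\ell^{j+1}$ then $v_i^*<2a_j$. If also $v_i^*>200\ell\,td(N/i)^{1/r}$, then $j$ satisfies \eqref{eq:large}. By \eqref{eq:telescope} and \eqref{eq:level}, the sum of $(v_i^*)^2$ over all such $i$ is at most
$$
4\ell\Big(\tau^2+\sum_{j \geq 1}\big(16\ell^3\tau_j^2+\ell^j4^{-\ell^j}\tau^2\big)\Big) \lesssim \ell^4\gamma^2.
$$
\endproof

\begin{Corollary} \label{cor:upper}
For every $q>2$ and every class $H$,
$$
\E Z_N(H) \lesssim_q \sqrt N\,d_q(H)\,\tau_N(H)+\min\{\m_N^2(H),\ \tau_N^2(H)\log(eN)\}.
$$
\end{Corollary}
\proof
We may assume that $H$ is finite and centrally symmetric. Take $r=(q+2)/2$, and let $W$ be the least $t \in \{1,2,4,...\}$ for which $\Omega_t$ occurs. By Lemma \ref{lem:event}, $\E W^2 \lesssim 1$. Symmetrization and Theorems \ref{thm:structure} and \ref{thm:bernoulli} give
$$
\E Z_N(H) \leq 2\E\sup_{v \in P_\sigma H}\Big|\sum_{i=1}^N\eps_iv_i^2\Big| \lesssim_q \sqrt N\,d\,\E(W\tau)+\E\gamma^2.
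$$
Apply the Cauchy-Schwarz inequality to $\E(W\tau)$.
\endproof

\section{Lower estimates and the need for martingales} \label{sec:lower}

\subsection{Convex classes}
\begin{Lemma} \label{lem:converse}
Let $q>2$, and let $H$ be convex and centrally symmetric with $d_q(H) \leq 1$. If $\delta=\max\{\E Z_N(H),1\}/N$, then
$$
\m_N^2(H) \lesssim N\big(\delta+\delta^{(q-2)/6q}\big).
$$
\end{Lemma}
\proof
By \eqref{eq:order}, $\m_N^2(H) \leq N+\delta N$, so we may assume that $\delta \leq 1/256$. Let $\eta=\delta^{1/4}$ and $n=\lceil8\sqrt\delta N\rceil \leq N$. By Jensen's inequality, $\E Z_n(H) \leq \E Z_N(H)$. Hence there is a sample of size $n$ on which $Z_n(H) \leq n\eta^2/8$. Let $\|\cdot\|_n$ be the $L_2$ norm of its empirical measure.

Every $h \in H$ satisfies $\|h\|_n \leq \sqrt2$. If $f,g \in H$ and $\|f-g\|_{L_2} \geq \eta$, then $\|f-g\|_n \geq \eta/\sqrt2$, because $(f-g)/2 \in H$. By a volumetric estimate in $\R^n$, $H$ has an $\eta$-net $H_0 \subset H$ in $L_2(\mu)$ with $|H_0| \leq (1+4/\eta)^n$. In particular, $\log(2|H_0|) \lesssim N\delta^{1/3}$.

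Let $f^b$ be the truncation of $f$ at $\pm b$. Write each $h \in H$ as
$$
h=(h-f)+(f-f^b)+f^b,
$$
where $f \in H_0$ and $\|h-f\|_{L_2} \leq \eta$. We bound $\m_N$ for each of the three resulting classes, using \eqref{eq:order} for the first two. For the first,
$$
\sum_{i=1}^N(h-f)^2(X_i) \leq N\eta^2+4Z_N(H).
$$
For the second, $(f-f^b)^2 \leq f^2-(f^b)^2$ and $\E(f^2-(f^b)^2) \leq b^{2-q}$. Thus, with $H_0^b=\{f^b:f \in H_0\}$,
$$
\sum_{i=1}^N(f-f^b)^2(X_i) \leq Nb^{2-q}+Z_N(H)+Z_N(H_0^b).
$$
By Hoeffding's inequality, $\E Z_N(H_0^b) \lesssim b^2\sqrt{N\log(2|H_0|)} \lesssim Nb^2\delta^{1/6}$. For the third class, \eqref{eq:smooth} in $\ell_\infty^{|H_0|}$ gives $\m_N^2(H_0^b) \lesssim Nb^2\delta^{1/3}$. Altogether,
$$
\m_N^2(H) \lesssim N\big(\sqrt\delta+b^{2-q}+b^2\delta^{1/6}\big),
$$
and we take $b=\delta^{-1/6q}$.
\endproof

\subsection{Finding a martingale in an independent sample}
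The idea is to run many copies of a given martingale side by side, with far more copies at each step than at the previous one. A random sample then contains the correct next step for nearly every copy. A functional adapted to the sample detects all these steps, whereas any fixed functional is small in $L_q$.

\begin{Theorem} \label{thm:embed}
Let $2<q<\infty$ and assume that $\ell_2(E)$ has property $BY_q$ with constant $C$. Then every $E$-valued dyadic martingale $M=\sum_{j=1}^L\eps_ju_j(\eps_{<j})$, where $\eps_{<j}=(\eps_1,...,\eps_{j-1})$, satisfies
$$
\E\|M\|^2 \leq (2C+2)\sum_{j=1}^L\E\|u_j\|^2.
$$
\end{Theorem}
\proof
Choose $\psi:\{-1,1\}^L \to E^*$ with $\E\|\psi\|^2=1$ and $\E\inr{\psi,M}=(\E\|M\|^2)^{1/2}$. Put $B=\max\|\psi\| \geq 1$. For $w \in \{-1,1\}^{j-1}$, let $\bar u_j(w)=u_j(w)/\|u_j(w)\|$, with $0/0=0$, and set
$$
c_j(w)=\E\big(\eps_j\inr{\psi(\eps),\bar u_j(w)}\ \big|\ \eps_{<j}=w\big).
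$$
Then $|c_j| \leq B$ and $\E\inr{\psi,M}=\sum_j\E(c_j\|u_j\|)$. By the Cauchy-Schwarz inequality, it suffices to show that
\begin{equation} \label{eq:goal}
\sum_{j=1}^L\E c_j^2 \leq 2C+2.
\end{equation}

{\it The vectors and the class.} For integers $n_1,...,n_L$ to be chosen later, let $\Gamma=\prod_{j=1}^L([n_j]\times\{-1,1\})$, with the uniform measure. Write its points as $\omega=(\omega_j)_{j=1}^L$, where $\omega_j=(z_j,s_j)$. The space $L_2(\Gamma;E)$ embeds isometrically in $\ell_2(E)$, so it has property $BY_q$ with constant $C$. Let $K_j=\prod_{i \leq j}2n_i$, $K_0=1$ and $N=K_L$. A {\it node of level $j$} is one of the $K_{j-1}$ possible values $\alpha$ of $\omega_{<j}$.

For such a node, for $w \in \{-1,1\}^{j-1}$ and for $r \in \{-1,1\}^{n_j}$, define
$$
x_{\alpha,w,r}(\omega)=\sqrt{K_{j-1}}\,{\bf 1}_{\{\omega_{<j}=\alpha\}}\,r(z_j)s_j\,\bar u_j(w).
$$
These vectors have norm at most one.

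A {\it labeling} $\rho$ assigns a vector $\rho_\alpha \in \{-1,1\}^{n_j}$ to each node $\alpha$ of each level $j$. Set $\eps_j^\rho(\omega)=\rho_{\omega_{<j}}(z_j)s_j$, and let $w^\rho(\alpha)$ be the value of $\eps^\rho_{<j}$ on $\{\omega_{<j}=\alpha\}$. Conditioned on $\omega_{<j}$ and $z_j$, the signs $\eps_j^\rho,...,\eps_L^\rho$ are independent and symmetric. Hence $h_\rho=\psi(\eps^\rho)$ is a functional of norm one on $L_2(\Gamma;E)$, and
\begin{equation} \label{eq:pairing}
h_\rho(x_{\alpha,w,r})=\frac{\inr{r,\rho_\alpha}}{n_j\sqrt{K_{j-1}}}\ \E\big(\eps_j\inr{\psi(\eps),\bar u_j(w)}\ \big|\ \eps_{<j}=w^\rho(\alpha)\big).
\end{equation}
Let $H$ consist of all the functionals $h_\rho$.

{\it The distribution.} Fix $A \geq 1$ with $2^Le^{-A}LB^2 \leq 1$. To generate $X$, select each pair $(\alpha,w)$ with probability $A/N$, select $r$ uniformly, and put $X=x_{\alpha,w,r}$. With the remaining probability, put $X=0$.

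Let $t_j=N/K_j$ and $C'=A2^LB^q(2q)^{q/2}$. Since $t_L=1$ and $t_{j-1}=2n_jt_j$, we can choose $n_L,n_{L-1},...,n_1$, in this order, so that $C't_j^{q/2}/t_{j-1} \leq 1/L$ for every $j$. The probabilities of the pairs then add up to at most $\sum_jA2^L/t_{j-1} \leq 1$, so $X$ is well defined. By \eqref{eq:pairing} and Khintchine's inequality, for every $\rho$,
$$
N^{q/2}\E|h_\rho(X)|^q \leq N^{q/2}\sum_{j=1}^L\frac{A2^LK_{j-1}}{N}\,B^q\Big(\frac{2q}{K_j}\Big)^{q/2}=C'\sum_{j=1}^L\frac{t_j^{q/2}}{t_{j-1}} \leq 1.
$$
Thus $\sqrt Nd_q(H) \leq 1$, and \eqref{eq:BY} gives
\begin{equation} \label{eq:BYused}
\E\sup_{h \in H}\sum_{i=1}^Nh^2(X_i) \leq 2C+1.
\end{equation}

{\it The adapted functional.} Call a node $\alpha$ {\it full} if every pair $(\alpha,w)$ is selected at least once in the sample. A node fails to be full with probability at most $2^Le^{-A}$. Define $\rho$ level by level, noting that $w^\rho(\alpha)$ depends only on the labels at earlier levels. If $\alpha$ is full, take a sample point $x_{\alpha,w,r}$ with $w=w^\rho(\alpha)$ and set $\rho_\alpha=r$. Otherwise choose $\rho_\alpha$ arbitrarily.

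By \eqref{eq:pairing}, $h_\rho$ equals $c_j(w^\rho(\alpha))/\sqrt{K_{j-1}}$ at the sample point chosen for $\alpha$. For every labeling, $w^\rho(\alpha)$ is equidistributed in $\{-1,1\}^{j-1}$ as $\alpha$ runs over level $j$. Therefore,
$$
\sum_{i=1}^Nh_\rho^2(X_i) \geq \sum_{j=1}^L\E c_j^2-B^2\sum_{j=1}^L\frac{|\{\alpha \hbox{ of level } j, \hbox{ not full}\}|}{K_{j-1}}.
$$
The subtracted term has expectation at most $1$. Together with \eqref{eq:BYused}, this proves \eqref{eq:goal}.
\endproof

\subsection{A space of type $2$}
We now prove Theorem C. The norm is a truncated variation norm, inspired by the spaces of Pisier and Xu \cite{PX}. It is applied along an ordered family of sparse vectors, rich enough that a small random set of coordinates supports one of them.

Fix $q>2$ and an integer $J \geq 1$, and put $L=2^J$ and $\lambda=L^{1/5}$. The integer $M$ will be large in terms of $q$ and $L$. Let $k_j=\lceil\log M\rceil^{2j}$ for $j \leq L$.

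Consider the sequences $P=(I_1,...,I_{j-1})$, $1 \leq j \leq L$, of subsets of $[M]$ with $|I_l|=k_l$. For a fixed $j$, their number is at most $M^{k_1+...+k_{j-1}}=\exp(o(k_j))$ as $M \to \infty$. Assign to each of them a set $A(P) \subset [M]$, so that
$$
|A(P)| \geq \frac{M}{16L}, \qquad |A(P) \cap A(P')| \leq \frac{|A(P)|}{2L} \quad \hbox{for } P' \neq P.
$$
By Chernoff's bound, independent random sets of density $1/8L$ have these properties with positive probability when $M$ is large.

Call $(I_1,...,I_L)$ {\it admissible} if the following holds for every $j$, with $P=(I_1,...,I_{j-1})$: the set $I_j$ has cardinality $k_j$ and is contained in $A(P)$, and $|I_j \cap A(P')| \leq k_j/L$ for every other $P'$ of the same length. An admissible sequence defines unit vectors in $\R^{[M]\times[L]}$,
$$
y_j=k_j^{-1/2}{\bf 1}_{I_j\times\{j\}}, \qquad h=L^{-1/2}\sum_{j=1}^Ly_j.
$$
If two admissible sequences differ before the $j$-th place, then
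\begin{equation} \label{eq:orth}
0 \leq \inr{y_j,y_j'} \leq 1/L.
\end{equation}

\begin{Lemma} \label{lem:contains}
Let $N=\lfloor M^{1/q}\rfloor$. With probability tending to $1$ as $M \to \infty$, a sample of $N$ independent uniform points of $[M]\times[L]$ contains the support of one of the vectors $h$.
\end{Lemma}
\proof
Condition on the second coordinates. With probability tending to $1$, each $j$ appears at least $N/2L$ times. Suppose that $P=(I_1,...,I_{j-1})$ has been constructed from the points whose second coordinate is smaller than $j$. With probability tending to $1$, at least $k_j$ points fall in $A(P)\times\{j\}$. The first $k_j$ of them are independent and uniform in that set, and are distinct with probability tending to $1$. Let them form $I_j\times\{j\}$. By Hoeffding's inequality, more than $k_j/L$ of them lie in a given $A(P')\times\{j\}$ with probability at most $\exp(-k_j/2L^2)$. There are only $\exp(o(k_j))$ choices of $P'$, and the claim follows.
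\endproof

List the vectors $h$ in a lexicographic order of their sequences as $h_1,...,h_Q$, and set $h_0=0$. For $x \in \R^{[M]\times[L]}$ let $f_x(a)=\inr{h_a,x}$. For a function $f$ on $\{0,...,Q\}$, define the seminorms
$$
w_n(f)=\max\Big\{\Big(\frac1n\sum_{l=1}^n\big(f(b_l)-f(a_l)\big)^2\Big)^{1/2}:\ a_1 \leq b_1 \leq a_2 \leq ... \leq b_n\Big\}.
$$

\begin{Lemma} \label{lem:variation}
If $n \leq L$, then $w_n(f_x) \leq 5\|x\|_2/\sqrt n$.
\end{Lemma}
\proof
Discard the pairs with $a_l=b_l$. At most one remaining pair has $a_l=0$, and its squared increment is at most $\|x\|_2^2$. For any other pair, let $j_l$ be the first place at which the two sequences differ. By the Cauchy-Schwarz inequality,
$$
\big(f_x(b_l)-f_x(a_l)\big)^2 \leq \frac4L\|x\|_2^2+4\sum_{j>j_l}\big(\inr{y_j(a_l),x}^2+\inr{y_j(b_l),x}^2\big).
$$
Fix $j$ and consider the indices $l$ with $j_l<j$. Since the order is lexicographic, the corresponding sequences $a_l$ have distinct initial segments of length $j-1$. By \eqref{eq:orth}, the Gram matrix of the vectors $y_j(a_l)$ has norm at most $1+n/L \leq 2$. The same is true for the vectors $y_j(b_l)$. All these vectors are supported in $[M]\times\{j\}$. Summing over $l$ and $j$, the squared increments add up to at most $(1+4+16)\|x\|_2^2$.
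\endproof

Define a norm on $\R^{[M]\times[L]}$ by
$$
\|x\|^2=\|x\|_2^2+\lambda^2\sum_{j=0}^J2^{j/2}w_{2^j}^2(f_x).
$$
The term $j=0$ and Lemma \ref{lem:variation} show that
\begin{equation} \label{eq:norm}
\lambda\max_a|\inr{h_a,x}| \leq \|x\| \lesssim \lambda\|x\|_2.
\end{equation}

\begin{Lemma} \label{lem:type}
The type $2$ constant of this norm is bounded by an absolute constant.
\end{Lemma}
\proof
Let $\sum_m\|x_m\|^2=1$ and $G=\sum_mg_mx_m$, where $g_m$ are independent standard gaussians. We have to show that $\E\|G\|^2 \lesssim 1$. Put $F=f_G$ and $\sigma_j^2=\sum_mw_{2^j}^2(f_{x_m})$. Then $\E\|G\|_2^2 \leq 1$ and $\lambda^2\sum_{j=0}^J2^{j/2}\sigma_j^2 \leq 1$.

For $0 \leq j \leq J$, partition $\{0,...,Q\}$ into intervals from left to right. A new interval starts at the first point $a$ for which $\|F(a)-F(a')\|_{L_2}>\sigma_j$, where $a'$ is the left endpoint of the current interval. The variances of $2^j$ non-overlapping increments of $F$ add up to at most $2^j\sigma_j^2$, so there are at most $2^j$ intervals. Let $\pi_j$ send each point to the left endpoint of its interval.

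Construct one more partition from left to right, into maximal intervals on which the expected oscillation of $F$ is at most $5/\sqrt L$. It has at most $L$ intervals. Indeed, otherwise we could append the next point to each of the first $L$ intervals and obtain $\E w_L(F)>5/\sqrt L$, contrary to Lemma \ref{lem:variation}. Let $\pi_{J+1}$ be the left endpoint map of the common refinement of this partition and the $J$-th one. Since $F\circ\pi_0=0$,
$$
F=\sum_{l=0}^J\Delta_l+R, \qquad \Delta_l=F\circ\pi_{l+1}-F\circ\pi_l, \qquad R=F-F\circ\pi_{J+1}.
$$

The supremum of $|R|$ is bounded by the maximum of at most $L$ seminorms of a gaussian vector, each with mean at most $5/\sqrt L$. By gaussian concentration, $\E\sup|R|^2 \lesssim J/L$. Hence
$$
\lambda^2\sum_{j=0}^J2^{j/2}\E w_{2^j}^2(R) \lesssim \lambda^2J/\sqrt L \lesssim 1.
$$

Each $\Delta_l$ is a step function with at most $3 \cdot 2^l$ steps. Its values are centered gaussians with standard deviation at most $s_l=\sigma_l+\sigma_{l+1}$, where $\sigma_{J+1}=0$. A step is involved in at most two of the nonzero increments in the definition of $w_n$. So $nw_n^2(\Delta_l)$ is at most four times the sum of the $2n$ largest squared values. The expectation of that sum is at most a constant multiple of $s_l^2\min\{2^l,n\log(2+2^l/n)\}$, whatever the correlations. Thus
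$$
\|w_{2^j}(\Delta_l)\|_{L_2} \lesssim \beta_{l-j}s_l,
$$
where $\beta_t=2^{t/2}$ for $t \leq 0$ and $\beta_t=\sqrt{t+1}$ for $t>0$. Since $\sum_{t \in \mathbb{Z}}2^{-t/4}\beta_t<\infty$, Young's convolution inequality yields
$$
\sum_{j=0}^J2^{j/2}\E w_{2^j}^2\Big(\sum_l\Delta_l\Big) \lesssim \sum_{j=0}^J\Big(\sum_l2^{-(l-j)/4}\beta_{l-j} \cdot 2^{l/4}s_l\Big)^2 \lesssim \sum_{l=0}^J2^{l/2}s_l^2 \lesssim \lambda^{-2}.
$$
Combining the estimates, $\E\|G\|^2 \lesssim 1$.
\endproof

\subsection{Proofs of Theorems A, B and C}
\noindent{\bf Proof of Theorem A.}
Since $\tau_N \leq \m_N$, Corollary \ref{cor:upper} gives $\E Z_N(H)/N \lesssim_q d_q(H)m+m^2$. This implies the upper estimates in both parts. The lower estimate in part 1 follows from \eqref{eq:order} and Jensen's inequality. The one in part 2 is a restatement of Lemma \ref{lem:converse}.
\endproof

\noindent{\bf Proof of Theorem B.}
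If $E$ has an equivalent $2$-smooth norm, it has martingale type $2$. Summing over coordinates, so does $\ell_2(E)$. Corollary \ref{cor:upper} and \eqref{eq:smooth} then give $BY_q$ for every $q>2$. Thus 1 implies 2, and 2 clearly implies 3. Finally, 3 implies 1 by Theorem \ref{thm:embed} and Pisier's theorem.
\endproof

\noindent{\bf Proof of Theorem C.}
Consider the normed space of the previous subsection. The coordinates of every $h_a$ are at most $k_1^{-1/2}$, so for large $M$ each coordinate vector $e_\omega$ has norm at most $2$. Let $X=e_\omega/2$, with $\omega$ uniform in $[M]\times[L]$, and let $N=\lfloor M^{1/q}\rfloor$.

By \eqref{eq:norm}, every $f$ in the dual unit ball satisfies $\|f\|_q \leq \|f\|_2 \lesssim \lambda$. Hence $\sqrt N\|f(X)\|_{L_q} \lesssim \lambda M^{-1/2q}$, and the left-hand side is at most $1$ for large $M$. Also by \eqref{eq:norm}, each $\lambda h_a$ belongs to the dual unit ball. By Lemma \ref{lem:contains}, for large $M$,
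$$
\E\max_a\sum_{i=1}^N\inr{\lambda h_a,X_i}^2 \geq \lambda^2/8.
$$
Choose one such space for every pair of integers $q \geq 3$ and $J \geq 1$, and let $E$ be their $\ell_2$-sum. It has type $2$ by Lemma \ref{lem:type}. Since $\lambda \to \infty$ with $J$ and $d_q$ increases with $q$, the proof is complete.
\endproof

\noindent{\bf Proof of Corollary \ref{cor:smooth}.}
Let $\rho=\|\,\|X\|\,\|_{L_p}$. Set $X^{(0)}=X{\bf 1}_{\{\|X\| \leq \rho\}}$ and $X^{(j)}=X{\bf 1}_{\{2^{j-1}\rho<\|X\| \leq 2^j\rho\}}$ for $j \geq 1$. Then $h^2(X)=\sum_jh^2(X^{(j)})$. If $p=\infty$, only $j=0$ occurs and the claim follows from Corollary \ref{cor:upper} and \eqref{eq:smooth}.

Otherwise, choose $q_0$ with $1/p+1/q<1/q_0<1/2$, and put $\kappa=p(1/q_0-1/q)>1$. By H\"older's and Chebyshev's inequalities, $\|h(X^{(j)})\|_{L_{q_0}} \leq 2^{-(j-1)\kappa}d_q(H)$. Apply Corollary \ref{cor:upper} with the exponent $q_0$ to each $X^{(j)}$, and use \eqref{eq:smooth}:
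$$
\E Z_N(H) \lesssim_{p,q} \sum_{j \geq 0}\Big(\sqrt N\,2^{-j\kappa}d_q(H)\,S2^j\rho+S^2\E\max_i\|X_i^{(j)}\|^2\Big).
$$
The first series converges because $\kappa>1$. For the second, summing a geometric series gives $\sum_j\max_i\|X_i^{(j)}\|^2 \lesssim \max_i\|X_i\|^2$.
\endproof

\footnotesize
\begin{thebibliography}{99}
\bibitem{AZ} P. Abdalla, N. Zhivotovskiy, Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails, arXiv:2205.08494.
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010), 535--561.
\bibitem{BY} Z.D. Bai, Y.Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21 (1993), 1275--1294.
\bibitem{BCL} K. Ball, E. Carlen, E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463--482.
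\bibitem{Bou} J. Bourgain, Bounded orthogonal systems and the $\Lambda(p)$-set problem, Acta Math. 162 (1989), 227--245.
\bibitem{BIK1} W. Burstein, A. Iosevich, B. Krause, Bourgain's $\Lambda(p)$ selection theorem: a greedy proof with polynomial failure bounds, arXiv:2609.12566.
\bibitem{BIK2} W. Burstein, A. Iosevich, B. Krause, Fourier ratio and restricted isometry via entropic descent, arXiv:2609.22568.
\bibitem{Dud} R.M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978), 899--929.
\bibitem{GZ} E. Gin\'e, J. Zinn, Gaussian characterization of uniform Donsker classes of functions, Ann. Probab. 19 (1991), 758--782.
\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor, N. Tomczak-Jaegermann, Majorizing measures and proportional subsets of bounded orthonormal systems, Rev. Mat. Iberoam. 24 (2008), 1075--1095.
\bibitem{GR} O. Gu\'edon, M. Rudelson, $L_p$ moments of random vectors via majorizing measures, Adv. Math. 208 (2007), 798--823.
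\bibitem{HJP} J. Hoffmann-J{\o}rgensen, G. Pisier, The law of large numbers and the central limit theorem in Banach spaces, Ann. Probab. 4 (1976), 587--599.
\bibitem{James} R.C. James, Nonreflexive spaces of type 2, Israel J. Math. 30 (1978), 1--13.
\bibitem{JMSW} M. Jirak, S. Minsker, Y. Shen, M. Wahl, Concentration and moment inequalities for heavy-tailed random matrices, arXiv:2407.12948.
\bibitem{LT} M. Ledoux, M. Talagrand, {\it Probability in Banach spaces}, Springer, 1991.
\bibitem{LW} N. Littlestone, M. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.
\bibitem{Men} S. Mendelson, Upper bounds on product and multiplier empirical processes, Stochastic Process. Appl. 126 (2016), 3652--3680.
\bibitem{MP} S. Mendelson, G. Paouris, On generic chaining and the smallest singular value of random matrices with heavy tails, J. Funct. Anal. 262 (2012), 3775--3811.
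\bibitem{MY} S. Moran, A. Yehudayoff, Sample compression schemes for VC classes, J. ACM 63 (2016), Article 21.
\bibitem{Pis} G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975), 326--350.
\bibitem{PX} G. Pisier, Q. Xu, Random series in the real interpolation spaces between the spaces $v_p$, Lecture Notes in Math. 1267, Springer, 1987, 185--209.
\bibitem{RST} A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probab. Theory Related Fields 161 (2015), 111--153.
\bibitem{Rud} M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999), 60--72.
\bibitem{Tal} M. Talagrand, Sections of smooth convex bodies via majorizing measures, Acta Math. 175 (1995), 273--300.
\bibitem{Tik} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. (2018), 6254--6289.
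\end{thebibliography}

\end{document}
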